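\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\mc}{m^{(\epsilon)}}

\title{\bf A short proof of strong consistency for the Laplace-like mixture and its EM algorithm on a set of strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this study, we give a short, self-contained proof of the theorem of Koyano, Hayashida, and Akutsu on the strong consistency of their algorithm for Laplace-like mixtures of strings.
We first reprove that the truncated consensus sequence is eventually the maximum likelihood estimator, using a padding map on strings and an entropy inequality.
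Next, we prove the mixture theorem as stated.
This takes one paragraph, because one of its hypotheses can hold only for a single component.
Finally, we show that the same tools give consistency, and exact agreement with the EM algorithm, for every identifiable mixture.
For this last result, initial values are ranked by the likelihood; an example shows that the original ranking can be inconsistent.
\end{abstract}

\section{Introduction}

Texts and biological sequences are strings of varying lengths, and clustering them with a mixture model requires a parametric distribution on the set of all strings.
Koyano, Hayashida, and Akutsu~\cite{KHA} introduced such a distribution, modeled on the Laplace distribution.
Its EM algorithm involves a maximization over all strings, which they replaced by an explicit vote at each site.
Their main theorem~\cite[Theorem~2]{KHA} states that the resulting Algorithm $H'$ is strongly consistent under certain conditions.
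Two companion theorems~\cite[Theorems~1 and~3]{KHA} relate the vote to the maximum likelihood estimator and the algorithm to the EM algorithm.
(All numbers refer to the arXiv version.)

The proof in~\cite{KHA} determines the whole consensus sequence of a unimodal symmetric distribution, applies a limit theorem for random strings from~\cite{KHA2}, extends Wald's consistency theorem~\cite{Wald} to string parameters, and then compares several sequences of estimators.
We know of no other proof.
Related mixtures based on the Hamming distance have been studied for vectors of a fixed length~\cite{AFP}, where the sample space is finite.

In this study, we replace this chain by one lemma: if a weighted sample is close to a Laplace-like distribution, then both the vote and the likelihood select its center.
The general ideas that we use are classical.
Proving consistency first for the fitted distribution on a countable set, and only then for the parameter, is the method of Rao~\cite{Rao}.
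We also use the ascent property of the EM algorithm~\cite{DLR}, compactification of the parameter space~\cite{KW,Redner}, and comparison of tails to identify a mixture~\cite{Teicher}.

We fix notation in Section~\ref{sec:dist} and treat a single distribution in Section~\ref{sec:single}.
The main theorem is Theorem~\ref{thm:main} in Section~\ref{sec:mix}.
Its proof shows that condition C$_1$ of~\cite{KHA} fails whenever there are two or more components, so that the theorem is vacuous in that case.
We therefore also prove Theorem~\ref{thm:mix}, which covers any number of components and assumes only identifiability, but ranks the initial values differently.
Section~\ref{sec:clust} gives the consequence for clustering.
All proofs are in the Appendix, and none uses a result of~\cite{KHA} or~\cite{KHA2}.
The three propositions explain the hypotheses and are not needed to prove the theorems.

\section{Laplace-like distribution under the extended Hamming distance}
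\label{sec:dist}

Let $A$ be a finite alphabet containing two distinct letters $a_1,a_2$.
Let $A^*$ be the set of finite strings on $A$, and let $o$ be the empty string.
We write $|s|$ for the length of $s$ and $s[j]$ for its $j$-th letter, where $s[j]$ is the empty letter $e$ if $j>|s|$.
The extended Hamming distance and its spheres are
\[
d(s,s')=|\{j:s[j]\ne s'[j]\}|,\qquad \partial U(\lambda,r)=\{s\in A^*:d(s,\lambda)=r\}.
\]
The Laplace-like distribution with center $\lambda\in A^*$ and dispersion $\rho>0$ has the probability function
\[
q(s;\lambda,\rho)=\frac{1}{(1+\rho)\,|\partial U(\lambda,r)|}\left(\frac{\rho}{1+\rho}\right)^{r},\qquad r=d(s,\lambda).
\]
Thus, the distance from $\lambda$ is geometric with mean $\rho$, and $\lambda$ is the unique mode.
We denote the limit as $\rho\to0$, the point mass at $\lambda$, by $q(\cdot;\lambda,0)$.

For a probability function $w$ on $A^*$, we set $\ip{w}{\varphi}=\sum_{s:w(s)>0}w(s)\varphi(s)$.
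We write $f_{j,b}(w)$ for the probability under $w$ that $s[j]=b$, and $\|\cdot\|$ for the $\ell^1$ norm.
If $r=d(s,\lambda)$, then $r\le|\lambda|+|s|$ and $|s|\le|\lambda|+r$.
In particular, $|\partial U(\lambda,r)|\le(|A|+1)^{|\lambda|+r}$.
Hence the mean length under $q(\cdot;\lambda,\rho)$ is finite, and
\begin{equation}
0\le-\log q(s;\lambda,\rho)\le C(1+|s|),\label{eq:bound}
\end{equation}
where, for fixed $\lambda$, one constant $C$ serves for all $\rho$ in a compact subset of $(0,\infty)$.
Moreover, for finitely supported $w$,
\begin{equation}
\frac{\partial}{\partial\rho}\ip{w}{\log q(\cdot;\lambda,\rho)}=\frac{\ip{w}{d(\cdot,\lambda)}-\rho}{\rho(1+\rho)}.\label{eq:rho}
\end{equation}
The mean distance $\ip{w}{d(\cdot,\lambda)}$, if positive, is therefore the unique maximizer in $\rho$.

\section{Estimation of the parameters of a single distribution}
\label{sec:single}

The truncated consensus sequence $\mc(w)$ of a finitely supported $w$ is formed as follows~\cite[Equations~(4) and~(13)]{KHA}.
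Write down a most probable letter at each of the sites $1,2,\ldots$, breaking ties by a fixed rule, and stop before the first site at which $e$ is a most probable letter.
Then delete the longest terminal block of sites at each of which the \emph{spread}
\[
\max_{b\in A}f_{j,b}(w)-\min_{b\in A}f_{j,b}(w)
\]
is less than $\epsilon$.
On a one-letter alphabet the result would always be $o$, which is why we assume $|A|\ge2$.

\begin{lemma}\label{lem:key}
For each $q^*=q(\cdot;\lambda^*,\rho^*)$ with $\rho^*>0$, there exists $\epsilon_0>0$ with the following property.
Let $0<\epsilon\le\epsilon_0$, let finitely supported probability functions $w_n$ converge pointwise to $q^*$, and let $c_n\to\ip{q^*}{\log q^*}$.
Then, for all large $n$,

(a) $\mc(w_n)=\lambda^*$, and

(b) $\ip{w_n}{\log q(\cdot;\lambda,\rho)}<c_n$ for all $\lambda\ne\lambda^*$ and all $\rho>0$.
\end{lemma}

Let $p_n$ be the empirical probability function of observed strings $s_1,\ldots,s_n$.
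Taking $w_n=p_n$ gives~\cite[Theorem~1]{KHA}.

\begin{theorem}\label{thm:single}
Let $s_1,s_2,\ldots$ be independent with probability function $q(\cdot;\lambda^*,\rho^*)$, where $\rho^*>0$.
There exists $\epsilon_0>0$ such that, almost surely, for every $\epsilon\in(0,\epsilon_0]$ and all large $n$, the maximum likelihood estimator exists, is unique, and is given by
\[
\check\lambda_n=\mc(p_n),\qquad \check\rho_n=\frac1n\sum_{i=1}^n d(s_i,\mc(p_n)).
\]
Furthermore, $\check\lambda_n=\lambda^*$ for all large $n$, and $\check\rho_n\to\rho^*$.
\end{theorem}

Throughout, the threshold for $n$ may depend on the realization and on $\epsilon$, as it does in the proofs of~\cite{KHA}; the limit $\epsilon\to0$ is taken last.
The dependence on $\epsilon$ cannot be avoided.
If $\lambda^*=o$, $\rho^*>|A|$, $n$ is large, and $\epsilon<1/n$, then $\mc(p_n)=o$ requires an exact tie among the nonempty letters at the first site, and the next nonempty observation breaks any such tie.

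\section{Estimation algorithm for the mixture}
\label{sec:mix}

\subsection{Form of the algorithms}

Let $\Theta$ be the set of $\theta=(\pi_g,\lambda_g,\rho_g)_{g=1}^k$ with $\pi_g>0$, $\sum_g\pi_g=1$, $\lambda_g\in A^*$, and $\rho_g>0$.
We set
\[
p_\theta(s)=\sum_{g=1}^k\pi_g\,q(s;\lambda_g,\rho_g),\qquad
\zeta_g(s;\theta)=\frac{\pi_g\,q(s;\lambda_g,\rho_g)}{p_\theta(s)}.
\]
For the true parameter $\theta^*\in\Theta$, we write $p^*=p_{\theta^*}$ and $q_g^*=q(\cdot;\lambda_g^*,\rho_g^*)$.
Independently for each $i$, a subpopulation $g$ is drawn with probability $\pi_g^*$, and then $s_i$ is drawn from $q_g^*$.
The unobserved indicator that $s_i$ came from subpopulation $g$ is $z_{ig}$.
Almost surely, all $k$ subsample sizes tend to infinity with $n$.

One step of Algorithm $H'$ sends $\theta$ to $T_n\theta=(\pi_g^+,\lambda_g^+,\rho_g^+)_{g=1}^k$, where
\begin{equation}
\pi_g^+=\ip{p_n}{\zeta_g(\cdot;\theta)},\quad
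w_g=\frac{p_n\,\zeta_g(\cdot;\theta)}{\pi_g^+},\quad
\lambda_g^+=\mc(w_g),\quad
\rho_g^+=\ip{w_g}{d(\cdot,\lambda_g^+)}.\label{eq:step}
\end{equation}
Once two different strings have been observed, $T_n$ maps $\Theta$ into itself.
The estimate at step $t$ from the initial value $\theta$ is $T_n^t\theta$.
An \emph{EM step}, in the form given in~\cite{KHA}, differs only in that $\lambda_g^+$ is a maximizer of $\ip{w_g}{\log q(\cdot;\lambda,\rho_g)}$ over all $\lambda\in A^*$.

\subsection{Strong consistency under the original conditions}

For an $n\times k$ matrix $\zeta$ of weights, we set
\[
J(\zeta;\theta)=\frac1n\sum_{i=1}^n\sum_{g=1}^k\zeta_{ig}\log q(s_i;\lambda_g,\rho_g).
\]
In~\cite{KHA}, an initial value $\theta$ is ranked by its \emph{score} at step $\tau\ge1$,
\begin{equation}
J(\zeta^{(\tau)};T_n^\tau\theta),\qquad \zeta^{(\tau)}_{ig}=\zeta_g(s_i;T_n^{\tau-1}\theta),\label{eq:score}
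\end{equation}
and the following conditions are imposed.

\medskip
C$_1$: Almost surely, for all large $n$, we have $\sup_\theta J(z';\theta)<\sup_\theta J(z;\theta)$ for every matrix $z'\ne z$ with nonnegative entries and row sums one.

C$_2$: The maximizer of $J$ in the weights, centers, and dispersions is unique.

(i): For some initial value, Algorithm $H'$ is strongly consistent as $n,t\to\infty$ and $\epsilon\to0$.

\begin{theorem}\label{thm:main}
Suppose that C$_1$, C$_2$, and (i) hold, and let $\hat\theta_{n,\tau}$ maximize the score~(\ref{eq:score}).
Then $T_n^t\hat\theta_{n,\tau}\to\theta^*$ almost surely as $n,t,\tau\to\infty$ and $\epsilon\to0$.
Moreover, almost surely, for each sufficiently small $\epsilon$ and all large $n$, every step of this run after the first is an EM step.
\end{theorem}

The first assertion is~\cite[Theorem~2]{KHA}.
The second gives convergence to the EM algorithm in the sense established in the proof of~\cite[Theorem~3]{KHA}, namely, eventual equality of the updates.
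Our proof does not use C$_2$.
It shows that C$_1$ forces $k=1$.
By the next proposition, this defect is not removed by making the inequality in C$_1$ nonstrict or by requiring it only in the limit.

\begin{proposition}\label{prop:margin}
If $q_1^*,\ldots,q_k^*$ are not all equal, there exists $c>0$ such that, almost surely, for all large $n$, some matrix $z'$ allowed in C$_1$ satisfies $\sup_\theta J(z';\theta)\ge\sup_\theta J(z;\theta)+c$.
\end{proposition}

\subsection{Strong consistency under identifiability}

To obtain a result with content for $k\ge2$, we replace all three conditions by one.

\medskip
I: Up to the order of the terms, $p^*$ has only one representation as a positive combination of at most $k$ functions $q(\cdot;\lambda,\rho)$ with $\lambda\in A^*$ and $\rho\ge0$.

\begin{proposition}\label{prop:ident}
Condition I holds whenever $\rho_1^*,\ldots,\rho_k^*$ are distinct.
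\end{proposition}

The data do not determine the order of the components, so we measure the error by
\[
\Delta(\theta)=\min_\sigma\sum_{g=1}^k\bigl\{|\pi_{\sigma(g)}-\pi_g^*|+d(\lambda_{\sigma(g)},\lambda_g^*)+|\rho_{\sigma(g)}-\rho_g^*|\bigr\},
\]
where $\sigma$ ranges over the permutations of $\{1,\ldots,k\}$.
If $\Delta(\theta)<1$, all centers are exactly correct.
Let $\ell_n(\theta)=\ip{p_n}{\log p_\theta}$ be the mean log likelihood.

\begin{theorem}\label{thm:mix}
Under condition I, there exists $\epsilon_0>0$ such that, almost surely, the following hold for every $\epsilon\in(0,\epsilon_0]$ as $n\to\infty$.

(a) Let $0\le\delta_n\to0$ and $G_n=\{\theta\in\Theta:\ell_n(\theta)\ge\ell_n(\theta^*)-\delta_n\}$.
Then $\sup_{G_n}\Delta\to0$.
For all large $n$, $T_n$ coincides with the EM step on $G_n$ and maps $G_n$ into itself.

(b) We have $\sup_{t\ge0}\Delta(T_n^t\theta^*)\to0$.
Thus, (i) holds up to the order of the components.

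(c) If $\hat\theta_{n,\tau}$ maximizes $\ell_n(T_n^\tau\theta)$ over $\theta\in\Theta$ to within $1/n$, then
\[
\sup_{t\ge\tau\ge0}\Delta(T_n^t\hat\theta_{n,\tau})\to0,
\]
and, for all large $n$, every step of this run after step $\tau$ is an EM step.
\end{theorem}

Part~(c) concerns the run continued from the step $\tau$ at which it was selected.
It becomes false if the likelihood is replaced by the score~(\ref{eq:score}), as the following mixture, which satisfies condition I, shows.

\begin{proposition}\label{prop:example}
Let $k=2$, $\pi_1^*=\pi_2^*=1/2$, $\lambda_1^*=\lambda_2^*=o$, $\rho_1^*=1/3$, and $\rho_2^*=1$.
There exists $c>0$ such that, almost surely, for all large $n$, all $\epsilon>0$, and all $\tau\ge1$, every $\theta$ that maximizes the score~(\ref{eq:score}) to within $1/n$ satisfies $\Delta(T_n^\tau\theta)\ge c$.
\end{proposition}

Propositions~\ref{prop:margin} and~\ref{prop:example} reflect a known phenomenon.
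The function $J$ is a weighted classification likelihood, which omits entropy terms of the mixture likelihood~\cite{Hathaway}, and estimates that maximize a classification likelihood are asymptotically biased~\cite{BW}.

\section{String clustering based on the estimated mixture}
\label{sec:clust}

Let $\theta_n$ be estimates with $\theta_n\to\theta^*$ almost surely, such as those of Theorem~\ref{thm:main} or, after reordering the components, those of Theorem~\ref{thm:mix}.
We assign a string $s$ to a class $g_n(s)$ that maximizes $\zeta_g(s;\theta_n)$.
As in~\cite[Corollary~1]{KHA}, this rule asymptotically maximizes the posterior probability of a correct classification.

\begin{corollary}\label{cor:clust}
Almost surely, the loss $R_n(s)=\max_g\zeta_g(s;\theta^*)-\zeta_{g_n(s)}(s;\theta^*)$ tends to zero for every $s\in A^*$, and $n^{-1}\sum_{i=1}^nR_n(s_i)\to0$.
\end{corollary}

\section{Concluding remarks}

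In this study, we derived the consistency results of~\cite{KHA} from the stability of the center under small perturbations of the distribution.
The argument needs neither the length of the consensus sequence nor a bound on the likelihood that is uniform over all centers.
Like the original theorem, Theorem~\ref{thm:mix} selects among all initial values and does not say how to find a good one efficiently.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Marginal distributions of the Laplace-like distribution}

The following property is part of~\cite[Lemma~3]{KHA} and its proof.
We obtain it from one padding map, which also gives the monotonicity of the sphere sizes used there without proof.

\begin{lemma}\label{lem:sites}
Let $q=q(\cdot;\lambda,\rho)$ with $\rho>0$, and let $L=|\lambda|$.

(a) $q(s)$ is a strictly decreasing function of $d(s,\lambda)$.

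(b) If $j\le L$, then $f_{j,\lambda[j]}(q)>f_{j,b}(q)$ for every $b\in A\cup\{e\}$ other than $\lambda[j]$.
If $j>L$, then $f_{j,b}(q)$ is the same for all $b\in A$.
\end{lemma}

{\bf Proof.}
Choose $b_j\in A\smallsetminus\{\lambda[j]\}$ for each $j\le L$.
For a string $s$ of length $m<j\le L$, we define the padded string of length $j$
\[
\Phi_j(s)=s\,\lambda[m+1]\,b_{m+2}\cdots b_j.
\]
Then $d(\Phi_j(s),\lambda)=d(s,\lambda)-1$.
The map $\Phi_j$ is injective, because $m+1$ is the last of the first $j$ sites at which $\Phi_j(s)$ agrees with $\lambda$.

(a) Send $s$ to $s\,a_1$ if $|s|\ge L$, and to $\Phi_L(s)\,a_2a_2$ if $|s|<L$.
This raises the distance from $\lambda$ by exactly one, and it is injective because the last letter distinguishes the two cases.
Hence $|\partial U(\lambda,r)|$ is nondecreasing in $r$, which gives (a).

(b) Let $j\le L$.
By (a), it suffices to find an injection from $\{s:s[j]=b\}$ into $\{s:s[j]=\lambda[j]\}$ that lowers the distance from $\lambda$.
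If $b\in A$, replace the $j$-th letter by $\lambda[j]$.
If $b=e$, send $s$ to $s\,\lambda[j]$ when $|s|=j-1$, and to $\Phi_{j-1}(s)\,\lambda[j]\,a_1$ when $|s|<j-1$.
The distance changes by $-1$ in the first case and by at most $-1-1+1$ in the second, and the length of the image distinguishes the cases.
For $j>L$, replacing one nonempty letter at site $j$ by another preserves the distance.
\qed

\subsection{Convergence on a countable sample space}

We use two standard facts.
Scheff\'e's lemma~\cite{Scheffe} states that nonnegative functions that converge pointwise, and whose sums converge to the finite sum of the limit, converge in $\ell^1$.
Pinsker's inequality~\cite[Lemma~2.5]{Tsybakov} states that $\frac12\|w-v\|^2\le\ip{w}{\log(w/v)}$ for probability functions $w$ and $v$.

By the strong law of large numbers, almost surely $p_n\to p^*$ pointwise and the mean length under $p_n$ tends to that under $p^*$.
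We work on this event from now on.
Scheff\'e's lemma gives $\sum_s(1+|s|)\,|p_n(s)-p^*(s)|\to0$.
Together with dominated convergence, this shows that
\begin{equation}
\ip{p_n}{\varphi_n}\to\ip{p^*}{\varphi}\quad\mbox{if }\varphi_n\to\varphi\mbox{ pointwise and }|\varphi_n(s)|\le C(1+|s|).\label{eq:lln}
\end{equation}
The functions $\varphi_n$ may depend on the data, and $n$ may run along a subsequence.

The next lemma is a form of Rao's consistency argument~\cite{Rao}.

\begin{lemma}\label{lem:rao}
Let $p,w_n,v_n$ be probability functions on $A^*$ such that $\ip{p}{\log p}>-\infty$, each $w_n$ has finite support, and $w_n\to p$ pointwise.
If $\liminf\ip{w_n}{\log v_n}\ge\ip{p}{\log p}$, then $\|v_n-p\|\to0$.
\end{lemma}

{\bf Proof.}
Fatou's lemma for the nonnegative terms $-w_n(s)\log w_n(s)$ gives $\limsup\ip{w_n}{\log w_n}\le\ip{p}{\log p}$.
Hence $\limsup\ip{w_n}{\log(w_n/v_n)}\le0$, and $\|w_n-v_n\|\to0$ by Pinsker's inequality.
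Finally, $\|w_n-p\|\to0$ by Scheff\'e's lemma.
\qed

\subsection{Proofs of the results}

{\bf Proof of Lemma~\ref{lem:key}.}
(a) Let $L=|\lambda^*|$.
By Lemma~\ref{lem:sites}(b), we can choose $\epsilon_0>0$ so that, under $q^*$, the letter $\lambda^*[j]$ leads every other letter, including $e$, by at least $2\epsilon_0$ at each site $j\le L$.
For large $n$ we have $\|w_n-q^*\|<\epsilon$, so each difference $f_{j,b}-f_{j,b'}$ changes by less than $\epsilon$ in passing from $q^*$ to $w_n$.
Under $w_n$, therefore, $\lambda^*[j]$ leads by more than $\epsilon$ at each site $j\le L$, whereas the spread is less than $\epsilon$ at every site $j>L$.
The string written down thus begins with $\lambda^*$, and the truncation deletes exactly the letters after $\lambda^*$.

(b) Otherwise, along a subsequence, there are $v_n=q(\cdot;\lambda_n,\rho_n)$ with $\lambda_n\ne\lambda^*$ and $\ip{w_n}{\log v_n}\ge c_n$.
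Since $\ip{q^*}{\log q^*}$ is finite by~(\ref{eq:bound}), Lemma~\ref{lem:rao} gives $\|v_n-q^*\|\to0$.
As $q^*(\lambda^*)>\sup_{s\ne\lambda^*}q^*(s)$, the mode $\lambda_n$ of $v_n$ is eventually $\lambda^*$, a contradiction.
\qed

{\bf Proof of Theorem~\ref{thm:single}.}
Here $p^*=q^*$.
By~(\ref{eq:bound}) and~(\ref{eq:lln}), Lemma~\ref{lem:key} applies with $w_n=p_n$ and $c_n=\ip{p_n}{\log q^*}$.
Thus, for large $n$, we have $\mc(p_n)=\lambda^*$, and every parameter with $\lambda\ne\lambda^*$ has a smaller likelihood than $(\lambda^*,\rho^*)$.
By~(\ref{eq:lln}), $\ip{p_n}{d(\cdot,\lambda^*)}\to\rho^*>0$.
By~(\ref{eq:rho}), this mean distance is the unique maximizer in $\rho$ when $\lambda=\lambda^*$.
\qed

{\bf Proof of Theorem~\ref{thm:main}.}
Suppose that $k\ge2$.
Since $q_1^*(o)$ and $q_2^*(o)$ are positive, almost surely the string $o$ is eventually observed in both of the first two subpopulations.
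Form $z'$ from $z$ by replacing the rows of two such observations, one from each subpopulation, with $(\frac12,\frac12,0,\ldots,0)$.
Then $z'$ differs from $z$, even up to the order of the columns, but $J(z';\theta)=J(z;\theta)$ for every $\theta$.
This contradicts C$_1$, so $k=1$.
Now $\zeta_1\equiv1$ and $w_1=p_n$ in~(\ref{eq:step}), so all initial values give the same estimate at every step $t\ge1$.
The first assertion therefore follows from (i).
By Theorem~\ref{thm:single}, this common estimate is eventually the unique maximum likelihood estimate.
The EM step also leaves it fixed, which proves the second assertion.
\qed

{\bf Proof of Theorem~\ref{thm:mix}.}
Let $\epsilon_0$ be the least of the constants of Lemma~\ref{lem:key} for $q_1^*,\ldots,q_k^*$.

{\bf (Step 1)} We show that $\sup_{G_n}\Delta\to0$.
Take any $\theta_n=(\pi_{g,n},\lambda_{g,n},\rho_{g,n})_g\in G_n$ along any subsequence.
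Since $p^*\ge\pi_1^*q_1^*$, (\ref{eq:bound}) and~(\ref{eq:lln}) give $\ell_n(\theta^*)\to\ip{p^*}{\log p^*}>-\infty$.
Hence $p_{\theta_n}\to p^*$ by Lemma~\ref{lem:rao}.
Pass to a further subsequence on which each $\pi_{g,n}$ converges, each $\rho_{g,n}$ converges in $[0,\infty]$, and each $\lambda_{g,n}$ either is constant or has length tending to infinity.
Geometric probabilities decrease and sum to one, so
\[
q(s;\lambda,\rho)\le\min\left\{\frac1{1+\rho},\ \frac1{1+d(s,\lambda)}\right\}.
\]
A component with $\rho_{g,n}\to\infty$ or $|\lambda_{g,n}|\to\infty$ therefore tends to zero pointwise, and $p^*$ is the combination of the limits of the other components.
By condition I, no component is lost and the limits are those of $\theta^*$ in some order.
Thus $\Delta(\theta_n)\to0$ along the further subsequence, which proves the claim.

{\bf (Step 2)} We show that, for large $n$, the EM step is uniquely defined on $G_n$ and equals $T_n$.
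Otherwise, choose counterexamples $\theta_n\in G_n$ along a subsequence.
By Step~1, we may reorder their components so that $\theta_n\to\theta^*$.
The functions $\zeta_g(\cdot;\theta_n)$ take values in $[0,1]$ and converge pointwise to $\pi_g^*q_g^*/p^*$.
By~(\ref{eq:bound}) and~(\ref{eq:lln}), the quantities~(\ref{eq:step}) computed from $\theta_n$ satisfy $\pi_g^+\to\pi_g^*$, $w_g\to q_g^*$ pointwise, and
\[
c_n:=\ip{w_g}{\log q(\cdot;\lambda_g^*,\rho_{g,n})}\to\ip{q_g^*}{\log q_g^*}.
\]
By Lemma~\ref{lem:key}, $\lambda_g^*$ is eventually both the truncated consensus sequence and the unique maximizer in the EM step, for every $g$.
This is a contradiction.

{\bf (Step 3)} For large $n$ and $\theta\in G_n$, Jensen's inequality with the weights $\zeta_g(s;\theta)$ gives
\[
\ell_n(T_n\theta)-\ell_n(\theta)\ge\sum_g\pi_g^+\log\frac{\pi_g^+}{\pi_g}
+\sum_g\pi_g^+\Bigl\langle w_g,\,\log\frac{q(\cdot;\lambda_g^+,\rho_g^+)}{q(\cdot;\lambda_g,\rho_g)}\Bigr\rangle.
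\]
The first sum is a relative entropy, and the second is nonnegative by Step~2 and~(\ref{eq:rho}).
Hence $T_n$ does not decrease $\ell_n$ on $G_n$, and so it maps $G_n$ into itself.
This proves (a), and (b) follows because $\theta^*\in G_n$.
For (c), take $\delta_n=1/n$.
For all large $n$ and every $\tau$,
\[
\ell_n(T_n^\tau\hat\theta_{n,\tau})\ge\ell_n(T_n^\tau\theta^*)-1/n\ge\ell_n(\theta^*)-1/n.
\]
The selected run therefore lies in $G_n$ from step $\tau$ onward, and (a) applies.
\qed

{\bf Proof of Corollary~\ref{cor:clust}.}
We have $0\le R_n(s)\le2\max_g|\zeta_g(s;\theta_n)-\zeta_g(s;\theta^*)|\to0$ and $R_n\le1$.
Now apply~(\ref{eq:lln}).
\qed

\subsection{Proofs of the propositions on the hypotheses}

{\bf Proof of Proposition~\ref{prop:margin}.}
Applying Theorem~\ref{thm:single} and~(\ref{eq:lln}) to each subsample gives
\[
\sup_\theta J(z;\theta)\to\sum_g\pi_g^*\ip{q_g^*}{\log q_g^*}\quad\mbox{almost surely}.
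\]
Let $z'$ assign each $s_i$ to an index $h$ that maximizes $q_h^*(s_i)$.
By~(\ref{eq:lln}), $J(z';\theta^*)$ tends to $\sum_g\pi_g^*\ip{q_g^*}{\max_h\log q_h^*}$.
This limit is strictly larger, because the $q_g^*$ are everywhere positive and not all equal.
\qed

{\bf Proof of Proposition~\ref{prop:ident}.}
If $r>|\lambda|$, every string in $\partial U(\lambda,r)$ is longer than $\lambda$.
Deleting the last letter is then an $|A|$-to-one map from $\partial U(\lambda,r+1)$ onto $\partial U(\lambda,r)$.
Consider a second representation of $p^*$, and let $M$ exceed twice the length of every center in either representation.
For $|u|=M$ and $m\ge0$, each component satisfies
\[
q(u\,a_1^m;\lambda,\rho)=q(u;\lambda,\rho)\left(\frac{\rho}{|A|(1+\rho)}\right)^m,
\]
and components with $\rho=0$ vanish on these strings.
Geometric sequences with distinct positive ratios are linearly independent.
Hence each of the $k$ dispersions $\rho_g^*$ occurs in the second representation, and these account for all of its terms.
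After reordering, the same independence gives $\pi_gq(u;\lambda_g,\rho_g^*)=\pi_g^*q(u;\lambda_g^*,\rho_g^*)$ for all $u$ of length $M$.
By Lemma~\ref{lem:sites}(a), the two sides are maximized exactly by the strings $u$ beginning with $\lambda_g$ and with $\lambda_g^*$, respectively.
Since $|A|\ge2$, we obtain $\lambda_g=\lambda_g^*$, and then $\pi_g=\pi_g^*$.
\qed

{\bf Proof of Proposition~\ref{prop:example}.}
{\bf (Step 1)} We have $d(s,o)=|s|$ and $|\partial U(o,r)|=|A|^r$.
By~(\ref{eq:step}), if the estimate $\theta'$ at step $\tau$ has both centers equal to $o$, the score of the run is
\[
S(\theta')=-\sum_g\pi_g'\{\rho_g'\log|A|+h(\rho_g')\},\qquad h(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho.
\]
With $h(0)=0$, this function is continuous also where a dispersion vanishes.

{\bf (Step 2)} Let $\mu_n$ be the mean observed length and $\beta_n=1-p_n(o)$, so that $\mu_n\to2/3$ and $\beta_n\to3/8$.
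Define a boundary point $\theta_n^\circ$ of $\Theta$ by
\[
\lambda_1=\lambda_2=o,\qquad\rho_1=0,\qquad\rho_2=\frac{\mu_n}{\beta_n}-1\to\frac79,\qquad\pi_2=1-\pi_1=\frac{\mu_n}{\rho_2}\to\frac67.
\]
This mixture gives probability $\pi_2\rho_2/(1+\rho_2)=\beta_n$ to the nonempty strings, on which $\zeta_2=1$.
For large $n$, formula~(\ref{eq:step}) therefore yields
\[
\pi_2^+=\beta_n+\frac{\pi_2}{1+\rho_2}=\pi_2,\qquad w_1(o)=1,\qquad w_2(o)=\frac1{1+\rho_2}>\frac12.
\]
Both new centers are thus $o$, and $\rho_1^+=0$ and $\rho_2^+=\mu_n/\pi_2=\rho_2$.
Hence $\theta_n^\circ$ is a fixed point of $T_n$.
The inequalities $w_g(o)>1/2$ persist near $\theta_n^\circ$, so $T_n$ is continuous there.
Letting initial values in $\Theta$ tend to $\theta_n^\circ$, we see that the supremum of the score is at least $S(\theta_n^\circ)$ for every $\tau$.

{\bf (Step 3)} We have
\[
S(\theta_n^\circ)-S(\theta^*)\to\tfrac12h(\tfrac13)+\tfrac12h(1)-\tfrac67h(\tfrac79)=1.068\ldots-1.044\ldots>0.02.
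\]
Choose $c\in(0,1)$ so that $\Delta(\theta')<c$ implies $S(\theta')<S(\theta^*)+0.01$.
For large $n$, a run with $\Delta(T_n^\tau\theta)<c$ then misses the supremum of the score by more than $0.01$, and hence by more than $1/n$.
\qed

\end{document}
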